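\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{times,amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{prop}{Proposition}
\newtheorem{cor}{Corollary}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}

\newcommand{\setR}{\mathcal R}
\newcommand{\As}{\mathcal A^{(s)}}
\newcommand{\Loss}{\mathcal L}
\newcommand{\PP}{\mathbb P}
\newcommand{\EE}{\mathbb E}
\newcommand{\KL}{\mathrm{KL}}
\newcommand{\one}{\mathbf 1}

\title{Speed and Accuracy of Social Filtering in Information Networks:\\
A Tight Law for Submodular Cascades on the Circle}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A social network filters content because its members pass on only what they like. We determine how good such a filter can be. We use Marbach's discrete population of $n$ equally spaced consumers on a circle of topics, with a positive, decreasing, bi-Lipschitz interest function. Consumers like an item independently, repost it if they like it, and read it according to a submodular threshold rule that does not know the quality of the item. When the quality ranges over an interval, the smallest welfare loss that any such network can achieve in $T$ rounds is $\Theta(n/T^2+n^{1/3})$ per item. A hierarchy of interval communities attains this order and supports an approximate Nash equilibrium. Conversely, a loss of order $n^{1/3}$ forces intervals of order $n^{2/3}$ consumers to have strongly correlated reading. A central recommender loses only $O(\log n)$ in three rounds, so both terms are costs of the cascade and not of missing information. For items of fixed quality and uniformly random topic, we obtain the tight order $n/T^2$ for $T\le n^{1/3}$.
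\end{abstract}

\section{Introduction}

In an information network, agents gain from content that interests them and pay a cost for everything they read. Marbach~\cite{continuous,discrete} showed that such agents can be organized into interval communities that form an equilibrium, exactly for a continuum of agents and approximately for a finite population. A community in that model is a broadcast channel. The reaction of one member to an item has no effect on who else receives it.

The reason given in~\cite{discrete} for treating a finite population is to make two further questions accessible: how the members of a community are connected, and how content spreads among them. Combining the model with content forwarding and filtering is proposed there as future research. We take up the basic question in this direction. Suppose that consumers repost what they like and do nothing else. How close can a network come to delivering each item to exactly those consumers for whom it is worth the cost of reading?

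We answer this question up to constant factors. The networks that we allow are those of the submodular threshold model~\cite{kkt}, the standard model of word of mouth with diminishing returns. It contains all directed follower graphs, as well as the independent cascade and linear threshold models. The population consists of $n$ equally spaced consumers on the circle, with an interest function as in Assumption~\ref{ass:f}. Each item has a topic and a quality, and likes are independent given these. If the quality is uniform on an interval and unknown to the network, then the optimal loss per item in $T$ rounds is of order
\begin{equation}\label{eq:law}
\frac{n}{T^2}+n^{1/3}.
\end{equation}
A broadcast community is the case $T=1$, and it loses a constant fraction of the attainable welfare. More rounds help until $T$ is of order $n^{1/3}$. After that, neither more time nor a different graph improves the order of the loss.

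The second term is the less expected one. An item has only two unknown parameters, and a recommender that sees the likes can estimate them well enough to lose $O(\log n)$. The obstruction for a cascade is the following. To separate two qualities at distance $\delta$, it needs about $\delta^{-2}$ readers. We show that only those readers count who would not have read the item at a slightly lower quality. There are $1/\delta$ quality levels to separate, and each needs its own readers. This forces $\delta^{-3}=O(n)$, and hence a loss $n\delta^2$ of order at least $n^{1/3}$.

The network that attains~\eqref{eq:law} is a binary hierarchy of interval communities. It keeps every individual consumer close to the ideal, and so it gives an approximate equilibrium. We also show that some community behavior is unavoidable: in every submodular network with loss $O(n^{1/3})$, there are intervals of order $n^{2/3}$ consumers whose reading has an average pairwise covariance bounded away from zero.

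Section~\ref{sec:related} reviews related work. Sections~\ref{sec:model} and~\ref{sec:networks} define the model, and Section~\ref{sec:hierarchy} defines the hierarchical community structures. Section~\ref{sec:results} states the results, and Section~\ref{sec:conclusions} discusses them and the cases that remain open. The proofs are in the appendix.

\section{Related Work}\label{sec:related}

The content space, the interests and the utilities are taken from~\cite{continuous,discrete}. Li, Carrington and Marbach~\cite{exclusion} study the stability of the resulting equilibria. Consumers do not forward content in these papers.

The closest work on forwarding consists of three papers that are also discussed in~\cite{discrete}. Bosagh Zadeh, Goel, Munagala and Sharma~\cite{goel} ask whether high precision, high recall and a short dissemination time are compatible, and give positive answers for models such as Kronecker graphs. Hegde, Massouli\'e and Viennot~\cite{hegde} consider users with fixed sets of interests in a doubling metric. They show that, with a logarithmic number of links, selfish rewiring lets users receive all topics of interest to them. Gupte et al.~\cite{gupte} show that in random graphs there is a quality threshold above which content spreads. In our setting likes are noisy and every consumer has a different break-even quality, so that one network has to implement many thresholds at once. We optimize over all networks and prove matching bounds. Acemoglu, Ozdaglar and Siderius~\cite{aos} also optimize a sharing network, with engagement as the objective. Wan et al.~\cite{wan} study how the topology affects the number of agents who guess one common binary state incorrectly.

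Sharpening a threshold by a network of unreliable elements goes back to Moore and Shannon~\cite{ms}; see also Dubiner and Zwick~\cite{dz}. Their principle that a sharp threshold requires long paths underlies our term $n/T^2$, and Lemma~\ref{lem:speed} extends it to submodular cascades. The term $n^{1/3}$ comes from the competition between different thresholds for the same readers, which does not arise for a network with a single output. We are not aware of an earlier bound of this kind.

Our lower bounds use the theorem of Mossel and Roch~\cite{mr} that submodularity is preserved by a cascade. We combine it with sprinkling and with a relative entropy estimate along an exploration, a method used in percolation by Dewan and Muirhead~\cite{dm} and by Hutchcroft~\cite{hutchcroft}. The dyadic refinement in our construction resembles adaptive binning for nonparametric bandits~\cite{pr}. A regret of order $n^{1/3}$ also occurs there, but as a statistical limit, which it is not here. The distinction between simple and complex contagion is due to Centola and Macy~\cite{cm}.

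\section{Mathematical Model}\label{sec:model}

The content space is the circle $\setR=[-L,L)$ with the torus metric $d$. The set $V\subset\setR$ of consumers consists of $n$ equally spaced points. Reading an item costs $c$, and it gives a reward of $1$ if the reader likes the item.

An \emph{item} is a pair $(x,\theta)$ with a topic $x\in\setR$ and a quality $\theta\in[0,1]$. Consumer $v$ likes the item with probability
$$p_v=\theta f(d(x,v)),$$
independently of the other consumers. We write $\Lambda\subseteq V$ for the random set of consumers who would like it.

\begin{assumption}\label{ass:f}
The function $f:[0,L]\to(0,1]$ satisfies $f(L)<c<f(0)$, and there are constants $\kappa_1,\kappa_2>0$ such that
$$\kappa_1(t-s)\le f(s)-f(t)\le\kappa_2(t-s),\qquad 0\le s\le t\le L.$$
\end{assumption}

In contrast to~\cite{discrete}, we need no concavity and no higher derivatives, but we require $f$ and its slope to be bounded away from zero.

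In~\cite{discrete}, an item on topic $x$ from producer $y$ is liked by $v$ with probability $q(x|y)f(d(x,v))$, where $q(x|y)=g(d(x,y))$ and $g$ is non-increasing. The interpretation given there is \emph{binary relevance}: $\theta=1$ with probability $q(x|y)$, and $\theta=0$ otherwise. Every distribution of $\theta$ with mean $q(x|y)$ gives the same utilities in a broadcast community. We treat both binary relevance and \emph{graded quality}, where $\theta$ ranges over a fixed interval
$$I=[\theta_0,\theta_1],\qquad \frac{c}{f(0)}<\theta_0<\theta_1<\min\Big\{1,\frac{c}{f(L)}\Big\}.$$
An item with quality in $I$ is worth reading near its topic, and not worth reading far from it.

Constants $b,C>0$, and those implicit in $O(\cdot)$, may change from line to line. They may depend on $f$, $L$, $c$ and $I$, but not on $n$, the deadline $T$ or the network.

\section{Dissemination Model}\label{sec:networks}

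\subsection{Networks}

A \emph{network} is a family of non-decreasing functions $F_v:2^V\to[0,1]$, $v\in V$. The value $F_v(X)$ is the probability that reposts by the consumers in $X$ cause $v$ to read the item. Formally, let the thresholds $\xi_v$ be uniform on $(0,1]$, independent of each other and of $\Lambda$. The set of readers after $t$ rounds is given by
$$R_0=\emptyset,\qquad R_{t+1}=\{v:\ \xi_v\le F_v(R_t\cap\Lambda)\}.$$
These sets increase to the final audience $R_\infty$. The network is \emph{submodular} if every $F_v$ is submodular, that is, if $F_v(X\cup\{u\})-F_v(X)$ is non-increasing in $X$ for each $u$. Three examples are the following.
\begin{enumerate}
\item[a)] In a \emph{broadcast community} as in~\cite{discrete}, $F_v$ is a constant $\alpha(v)$.
\item[b)] In a \emph{follower graph}, each $v$ either receives all items directly, so that $F_v\equiv1$, or follows a set $N_v\subseteq V$, so that $F_v(X)=\one\{X\cap N_v\neq\emptyset\}$.
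\item[c)] If $v$ gives attention $w_{vu}\ge0$ to $u$, up to a limit $\pi_v\le 1$, then $F_v(X)=\min\{\pi_v,\sum_{u\in X}w_{vu}\}$.
\end{enumerate}
We place no restriction on degrees or cycles. The functions $F_v$ do not depend on the item or on its producer, so all filtering has to come from the reactions of the readers.

\subsection{Loss}

Whether $v$ reads an item is independent of whether $v$ would like it. The expected utility of $v$ is therefore $(p_v-c)\PP(v\in R_\infty)$, which is at most the ideal utility $(p_v-c)^+$. For a deadline $T\in\{1,2,\dots,\infty\}$, we define the loss of $v$ and the total loss by
$$\ell_v(x,\theta)=(p_v-c)^+\,\PP(v\notin R_T)+(c-p_v)^+\,\PP(v\in R_\infty),\qquad
\Loss(x,\theta)=\sum_{v\in V}\ell_v(x,\theta).$$
A wanted item that is late counts as missed, and an unwanted item is a cost whenever it arrives. The deadline measures performance and does not stop the cascade. We say that a network \emph{finishes in $T$ rounds} if always $R_T=R_\infty$. In that case $\ell_v$ is exactly the ideal utility of $v$ minus the actual one.

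\section{Hierarchical Interval Community Structures}\label{sec:hierarchy}

\subsection{Filters}

In each community, some of the members test whether the probability of a like exceeds a level $a\in(0,1)$.

\begin{definition}\label{def:filter}
An \emph{$(m,a)$-filter} with \emph{exposure} $\pi\in(0,1]$ is a set of consumers divided into at most $m$ layers. When the filter is started, a member $u$ of the first layer reads if $\xi_u\le\pi$. A member $u$ of a later layer reads if $\xi_u\le\varphi_u(X)$. Here $\varphi_u\le\pi$ is a non-decreasing function of the set $X$ of reposters in the preceding layer, and $\varphi_u(\emptyset)=0$. The filter \emph{accepts} if at least $k$ members of the last layer repost, where $k\ge1$ is fixed. For all $\gamma\ge0$, a started filter has to satisfy
\begin{align*}
\PP(\text{it does not accept})&\le C_0e^{-m\gamma/16}&&\text{if all members have } p_u\ge a+\gamma,\\
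\PP(\text{it accepts})&\le C_0e^{-m\gamma/16}&&\text{if all members have } p_u\le a-\gamma,
\end{align*}
where $C_0$ is an absolute constant.
\end{definition}

Filters are constructed in Appendix~\ref{app:filters}.

\subsection{The Hierarchy}

The \emph{communities of level $j$} are the $2^j$ dyadic half-open intervals of $\setR$ of length $2L\cdot2^{-j}$. Let
$$K_0=2L\kappa_2+1,\qquad a_j=c-K_02^{-j},$$
and let $j_0$ be the first level with $a_j\ge c/2$. Fix a last level $h\ge j_0$ with $2^h\le n/2$. The communities of level $h$ are the \emph{leaves}. For $j_0\le j\le h$ put
\begin{equation}\label{eq:par}
m_j=\big\lceil 2^{\,j+(h-j)/4}\big\rceil,\qquad s_j=\tfrac18\, n\,2^{-j-(h-j)/2}.
\end{equation}

Suppose that for each such $j$ we are given an $(m_j,a_j)$-filter with $\sigma_j\le s_j$ members and exposure $\pi_j$. We place a copy of it inside each community of level $j$, with all copies disjoint. This can be done from the leaves upwards. A community of level $j$ has at least $n2^{-j}/2$ consumers, while its own filter and those of its descendants use at most $\sum_{i=j}^h2^{i-j}s_i<n2^{-j}/2$.

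For a community $\Gamma$, let $\chi_\Gamma(X)=1$ if $X$ contains enough members of the last layer of its filter for the filter to accept, and $\chi_\Gamma(X)=0$ otherwise. For $u$ in the first layer of a filter of level $j>j_0$, put $\varphi_u=\pi_j\chi_{\Gamma'}$, where $\Gamma'$ is the parent community. At level $j_0$ put $\varphi_u\equiv\pi_{j_0}$ in the first layer. Put $\varphi_u\equiv0$ if $u$ is in no filter.

\begin{definition}
The \emph{hierarchical interval community structure} built from these filters is the network
$$F_v=\min\{1,\ \varphi_v+\chi_{\Gamma(v)}\},$$
where $\Gamma(v)$ is the leaf that contains $v$.
\end{definition}

A community that accepts an item thus hands it to the filters of its two halves, and a leaf that accepts shows it to all its members. A sum of non-decreasing submodular functions remains submodular after truncation. Hence the network is submodular if $k=1$ and the $\varphi_u$ are submodular.

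\section{Results}\label{sec:results}

Assumption~\ref{ass:f} is in force throughout. We write
$$\epsilon=T^{-2}+n^{-2/3}.$$

\subsection{The Optimal Loss}

\begin{theorem}\label{thm:main}
\begin{enumerate}
\item[(a)] For all sufficiently large $n$, every $T$, every submodular network and every topic $x$,
$$\frac1{|I|}\int_I\Loss(x,\theta)\,d\theta\ \ge\ b\Big(\frac n{T^2}+n^{1/3}\Big).$$
\item[(b)] For all $n$ and $T$ there is a submodular network that finishes in $T$ rounds and satisfies
$$\Loss(x,\theta)\ \le\ C\Big(\frac n{T^2}+n^{1/3}\Big),\qquad x\in\setR,\ \theta\in[0,1].$$
Moreover, if $\As$ is a set of at least $\min\{T,n^{1/3}\}$ equally spaced points of $\setR$, then for every consumer $v$ and every $\theta$,
$$\frac1{|\As|}\sum_{x\in\As}\ell_v(x,\theta)\le C\epsilon.$$
\end{enumerate}
\end{theorem}

The lower bound holds on average over the quality, even for a network that is designed for one known topic. The upper bound holds for all items at once. Unless $\min\{T,n\}$ is below a constant, the network in (b) is a hierarchical interval community structure.

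The next result treats items of fixed quality, and plain follower graphs.

\begin{theorem}\label{thm:variants}
\begin{enumerate}
\item[(a)] Fix $\theta\le1$ with $\theta f(L)<c<\theta f(0)$, for example $\theta=1$. There is a $b_\theta>0$ such that for all $n$ and $T$, every submodular network and every consumer $v$,
$$\frac1{2L}\int_{\setR}\ell_v(x,\theta)\,dx\ge\frac{b_\theta}{T^2}.$$
\item[(b)] For all $n$ and $T$ there is a follower graph that finishes in $T$ rounds and satisfies $\Loss(x,\theta)\le C(n/T^2+n^{1/2})$ for every item.
\end{enumerate}
\end{theorem}

Together with Theorem~\ref{thm:main}, this shows that under binary relevance the optimal loss for a relevant item with a uniformly random topic is $\Theta(n/T^2)$ for $T\le n^{1/3}$. It also shows that follower graphs attain the optimal order for $T\le n^{1/4}$.

\subsection{Communities in Optimal Networks}

For $T\ge n^{1/3}$, the leaves of our hierarchy consist of order $n^{2/3}$ consumers who receive an item together. Correlated groups of this size are present in every network of optimal order.

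\begin{theorem}\label{thm:blocks}
For every $K>0$ there is an $\eta>0$ such that the following holds for all sufficiently large $n$. Suppose that a submodular network and a topic $x$ satisfy $|I|^{-1}\int_I\Loss(x,\theta)\,d\theta\le Kn^{1/3}$ for some $T$. Then for every $\theta$ in a subset of $I$ of measure at least $|I|/2$, there is an interval $B$ of consumers with $\eta n^{2/3}\le|B|\le n^{2/3}/\eta$ such that, for the item $(x,\theta)$,
$$\frac1{|B|^2}\sum_{u,v\in B}\mathrm{Cov}\big(\one\{u\in R_\infty\},\one\{v\in R_\infty\}\big)\ \ge\ \eta.$$
\end{theorem}

The interval $B$ lies at the edge of the ideal audience, where consumers are nearly indifferent to the item.

\subsection{Equilibrium}

Let $\As$ be a set of at least $\min\{T,n^{1/3}\}$ equally spaced producers. Each producer $y$ posts at unit rate and chooses a topic $x$, with binary relevance $q(x|y)$. Each consumer $v$ chooses $F_v$. The payoffs are the utilities of~\cite{discrete}, taken per capita. A consumer receives its utility averaged over the producers. A producer receives the utility of its item averaged over the consumers.

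\begin{cor}\label{cor:eq}
Let the consumers use the network of Theorem~\ref{thm:main}(b), and let each producer $y$ choose the topic $x=y$. Then no agent can gain more than $C\epsilon$ by deviating. Moreover, every best response $x$ of producer $y$ satisfies $g(0)-g(d(x,y))\le C\epsilon$.
\end{cor}

\subsection{Comparison with Other Mechanisms}

\begin{prop}\label{prop:bench}
\begin{enumerate}
\item[(a)] If submodularity is not required, there is a network that finishes in $O(\log n)$ rounds and has loss $O(n^{1/3})$ for every item.
\item[(b)] A central recommender that knows $f$, $c$ and $V$, and observes the reactions of the readers, can achieve an expected loss of $O(\log n)$ in three rounds for every unknown item with $\theta\ge\theta_0$.
\end{enumerate}
\end{prop}

In (a), a consumer reads once the number of reposts in a group passes a fixed count. By Theorem~\ref{thm:main}(a), a submodular network needs order $n^{1/3}$ rounds for the same accuracy. Complex contagion is therefore exponentially faster at this task than contagion with diminishing returns.

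\section{Conclusions}\label{sec:conclusions}

We determined the order of the optimal trade-off between speed and accuracy for submodular word of mouth, for equally spaced consumers on the circle and items of graded quality. Interval communities, which are the starting point of the analysis in~\cite{continuous,discrete}, attain the optimal order among all submodular networks once they are nested and their members forward content.

The results also bear on adaptation. In the equilibria of~\cite{discrete}, producers give up quality in order to move their content towards the center of their community. By Corollary~\ref{cor:eq}, the quality that a producer is willing to give up in our network tends to zero with $\epsilon$. In this comparison, adaptation is a response to coarse delivery.

Several questions remain open. Our proof of the bound $n^{1/3}$ needs graded quality, and under binary relevance we do not know the optimal loss for $T\gg n^{1/3}$. For follower graphs with graded quality and no deadline, we only know that the optimal loss is between the orders $n^{1/3}$ and $n^{1/2}$. Lemmas~\ref{lem:speed} and~\ref{lem:sprinkle} use no geometry, but we have not determined the optimal loss in higher dimensions. Finally, we have not shown that selfish rewiring finds a good network.

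\appendix

\section{Properties of Submodular Cascades}\label{app:cascades}

In this appendix we derive two inequalities that hold for every submodular network on an arbitrary finite set $V$. We use the following result.

\medskip\noindent\textbf{Theorem (Mossel and Roch~\cite{mr}).} \emph{Let each element $u$ of a finite set have a non-decreasing submodular activation function $G_u$ with values in $[0,1]$ and $G_u(\emptyset)=0$, and an independent uniform threshold. Start from an active set $S$, and activate $u$ whenever the value of $G_u$ on the active set reaches its threshold. If $w$ is non-negative, non-decreasing and submodular, then the expected value of $w$ on the final active set is a non-decreasing submodular function of $S$.}
\medskip

Given the thresholds and $\Lambda$, call a set $R$ \emph{closed} if it contains every $v$ with $\xi_v\le F_v(R\cap\Lambda)$. In any network, $R_\infty$ is the smallest closed set. It is therefore non-decreasing in $\Lambda$, and it is also the smallest closed set containing any given $D\subseteq R_\infty$.

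Suppose that we reveal $R_1,\dots,R_j$ and the likes of the consumers in $R_{j-1}$. Put $D=R_j$ and $A=R_{j-1}\cap\Lambda$. All that we have learned about a consumer $u\notin D$ is that $\xi_u>F_u(A)$. The thresholds outside $D$ are thus conditionally independent and uniform on $(F_u(A),1]$, and the likes outside $R_{j-1}$ have their original law. The same holds if we reveal the whole cascade and put $D=R_\infty$, $A=R_\infty\cap\Lambda$.

Condition on such information. Let $S\subseteq D\setminus A$ and $r\in[0,1]^V$. We write $R(S,r)$ for the smallest closed set containing $D$ when $\Lambda\cap D$ is set to $A\cup S$, and each $u\notin D$ is put in $\Lambda$ independently with probability $r_u$.

\begin{lemma}\label{lem:thin}
Let $S'\subseteq S$ be a random set that contains each element of $S$ with probability $\lambda$, and is independent of the thresholds and likes outside $D$. Then for every $v$,
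$$\PP\big(v\in R(S',r)\big)\ge\lambda\,\PP\big(v\in R(S,r)\big).$$
\end{lemma}

\begin{proof}
We may assume $v\notin D$. We may also set $r_v=1$, as this does not affect whether $v$ reads. For $u\notin D$ and $X\subseteq V\setminus A$ let
$$G_u(X)=r_u\,\frac{F_u(A\cup X)-F_u(A)}{1-F_u(A)},$$
and let $G_u\equiv0$ for $u\in D\setminus A$. If $u\notin D$ likes the item, put $\zeta_u=r_u(\xi_u-F_u(A))/(1-F_u(A))$. Otherwise let $\zeta_u$ be uniform on $(r_u,1]$. The $\zeta_u$ are independent and uniform on $(0,1]$. Reposts by $A\cup X$ cause $u$ to read and repost exactly when $\zeta_u\le G_u(X)$. By the theorem above with $w(X)=\one\{v\in X\}$, the function $H(S)=\PP(v\in R(S,r))$ is submodular.

Write $S=\{u_1,\dots,u_l\}$ and $S_i=\{u_1,\dots,u_i\}$. Submodularity gives
$$H(S')\ge H(\emptyset)+\sum_{i:\,u_i\in S'}\big(H(S_i)-H(S_{i-1})\big).$$
Taking expectations, we obtain $\EE H(S')\ge(1-\lambda)H(\emptyset)+\lambda H(S)\ge\lambda H(S)$.
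\end{proof}

The first inequality limits the sensitivity of a short cascade. A subscript on $\PP$ indicates the vector of like probabilities.

\begin{lemma}\label{lem:speed}
Let $T<\infty$ and $\lambda\in[0,1]$. If $p'_u\ge\lambda p_u$ for all $u$, then
$$\PP_{p'}(v\in R_\infty)\ge\lambda^T\,\PP_p(v\in R_T),\qquad v\in V.$$
\end{lemma}

\begin{proof}
By monotonicity we may assume $p'=\lambda p$. Consider the cascade in which $u$ reposts with probability $p_u$ if it first reads in one of the rounds $1,\dots,j$, and with probability $\lambda p_u$ if it first reads later. Let $H_j$ be the probability that $v$ ever reads in this cascade. Then $H_0=\PP_{p'}(v\in R_\infty)$ and $H_T\ge\PP_p(v\in R_T)$.

The cascades with indices $j-1$ and $j$ have the same law up to the point where $R_j$ is determined. Condition on the history up to this point. In cascade $j$, let $S$ be the set of reposters in $R_j\setminus R_{j-1}$. The corresponding set $S'$ in cascade $j-1$ is obtained by keeping each element of $S$ independently with probability $\lambda$. The final audiences have the laws of $R(S,\lambda p)$ and $R(S',\lambda p)$. Lemma~\ref{lem:thin} gives $H_{j-1}\ge\lambda H_j$, and the result follows.
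\end{proof}

The second inequality is the source of the term $n^{1/3}$. It says that, up to a factor of two, a cascade detects an increase in quality only through its new readers. Fix the topic $x$, and write $f_u=f(d(x,u))$. Let $P_\theta$ be the law of $R_\infty$ at quality $\theta$, and let $N(\theta)$ be the expected size of $R_\infty$. The function $N$ is non-decreasing with values in $[0,n]$.

\begin{lemma}\label{lem:sprinkle}
Let $0<\delta\le\min\{\theta,1-\theta\}$. There is a law $Q$ on sets $R\subseteq V$ such that
$$Q(v\in R)\ge\tfrac12\,P_{\theta+\delta}(v\in R),\qquad v\in V,$$
and whose relative entropy with respect to $P_\theta$ satisfies
$$\KL(Q\,\|\,P_\theta)\le\frac{\delta^2}{\theta(1-\theta)}\big(N(\theta+\delta)-N(\theta-\delta)\big).$$
\end{lemma}

\begin{proof}
Couple all qualities by independent uniform labels $U_u$, where $u$ likes the item at quality $t$ if $U_u\le tf_u$. Let $D$ be the final audience at quality $\theta-\delta$, and let $A$ be its set of reposters. Now let the members of $D$ react as at quality $\theta$, and all other consumers as at quality $\theta+\delta$. Let $\tilde R$ be the resulting final audience, and let $Q$ be its law. The set $\tilde R$ contains $D$ and is contained in the audience at quality $\theta+\delta$. Hence
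\begin{equation}\label{eq:new}
\EE|\tilde R\setminus D|\le N(\theta+\delta)-N(\theta-\delta).
\end{equation}

For the first claim, condition on the cascade at quality $\theta-\delta$ and on
$$S=\{u\in D\setminus A:\ U_u\le(\theta+\delta)f_u\}.$$
The set $S'=\{u\in S: U_u\le\theta f_u\}$ contains each element of $S$ with probability $1/2$. With $r_u=(\theta+\delta)f_u$, the audience at quality $\theta+\delta$ is $R(S,r)$, and $\tilde R=R(S',r)$. The claim follows from Lemma~\ref{lem:thin}.

For the second claim, we generate $Q$ and $P_\theta$ in two stages. In the first stage, which is the same for both, we reveal all thresholds, run the cascade at quality $\theta-\delta$, and reveal the labels in $D$. The labels outside $D$ remain independent and uniform. In the second stage, the members of $D$ react as at quality $\theta$ and the cascade continues. We reveal the reactions of the new readers one at a time, by a fixed rule. A new reader $u$ likes the item with probability $(\theta+\delta)f_u$ under $Q$, and with probability $\theta f_u$ under $P_\theta$. The relative entropy between these two Bernoulli laws is at most their $\chi^2$-divergence, which is
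$$\frac{\delta^2f_u^2}{\theta f_u(1-\theta f_u)}\le\frac{\delta^2}{\theta(1-\theta)}.$$
By the chain rule, the relative entropy between the two transcripts is at most this bound times $\EE|\tilde R\setminus D|$. The audience is the same function of the transcript in both cases. The claim follows from data processing and~\eqref{eq:new}.
\end{proof}

\section{Proofs of the Lower Bounds and of Theorem~\ref{thm:blocks}}

Fix a submodular network and a topic $x$, and put $\bar\Loss=|I|^{-1}\int_I\Loss(x,\theta)\,d\theta$. Let $\tau_v=c/f_v$ be the break-even quality of $v$. The map $t\mapsto c/f(t)$ is increasing and bi-Lipschitz, and its range contains $I$. Consider a subinterval of $I$ of length $s\ge C/n$. The consumers on the clockwise half-circle from $x$ whose $\tau_v$ lies in this subinterval form an interval of between $bns$ and $Cns$ consumers. If $\tau_v\in I$, then $f_v\ge c$, and so
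\begin{equation}\label{eq:gap}
|\theta f_v-c|\ge c\,|\theta-\tau_v|.
\end{equation}

\begin{lemma}\label{lem:block}
There is a constant $C_1$ with the following property. Suppose that $C_1/n\le\delta\le|I|/8$ and $\bar\Loss\le n\delta^2/C_1$. Then for every $\theta$ in a subset of $I$ of measure at least $|I|/2$, there are an interval $B$ of consumers with $n\delta/C_1\le|B|\le C_1n\delta$ and a law $Q$ such that $Y=|R\cap B|/|B|$ satisfies
$$\EE_{P_\theta}Y\le\tfrac1{16},\qquad \EE_QY\ge\tfrac{15}{32},\qquad \KL(Q\,\|\,P_\theta)\le C_1n\delta^3.$$
\end{lemma}

\begin{proof}
The interval $I'=[\theta_0+\delta,\theta_1-\delta]$ has length at least $3|I|/4$, and
$$\int_{I'}\big(N(\theta+\delta)-N(\theta-\delta)\big)d\theta\le2n\delta,\qquad
\int_{I'}\big(\Loss(x,\theta)+\Loss(x,\theta+\delta)\big)d\theta\le2|I|\bar\Loss.$$
By Markov's inequality, there is a subset of $I'$ of measure at least $|I|/2$ on which
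$$N(\theta+\delta)-N(\theta-\delta)\le\frac{16n\delta}{|I|},\qquad \Loss(x,\theta)+\Loss(x,\theta+\delta)\le16\bar\Loss.$$
Take $\theta$ in this set, and let $Q$ be given by Lemma~\ref{lem:sprinkle}. The entropy bound holds because $\theta(1-\theta)$ is bounded below on $I$.

Let $B$ consist of the consumers on the clockwise half-circle with $\tau_v\in[\theta+\delta/3,\theta+2\delta/3]$. They do not want the item at quality $\theta$, and they want it at quality $\theta+\delta$. By~\eqref{eq:gap} and $R_T\subseteq R_\infty$,
$$\frac{c\delta}3\,|B|\,\big(\EE_{P_\theta}Y+1-\EE_{P_{\theta+\delta}}Y\big)\le16\bar\Loss\le\frac{16n\delta^2}{C_1}.$$
We have $|B|\ge bn\delta$, where $b$ does not depend on $C_1$. For large $C_1$ it follows that $\EE_{P_\theta}Y\le1/16$ and $\EE_{P_{\theta+\delta}}Y\ge15/16$. Lemma~\ref{lem:sprinkle} then gives $\EE_QY\ge15/32$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}(a)]
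It suffices to prove the two terms separately.

Choose $\delta$ with $C_1n\delta^3=1/4$. It lies in the range of Lemma~\ref{lem:block} when $n$ is large. If $\bar\Loss\le n\delta^2/C_1$, then the lemma and Pinsker's inequality give
$$\tfrac{13}{32}\le\EE_QY-\EE_{P_\theta}Y\le\sqrt{\KL(Q\,\|\,P_\theta)/2}\le\sqrt{1/8},$$
which is false. Hence $\bar\Loss>n\delta^2/C_1=bn^{1/3}$.

Now let $T<\infty$ and $s_0=\min\{|I|,\theta_0\}/(4T)$. Consider a consumer $v$ with $\tau_v$ in the middle half of $I$, and let $0<s\le s_0$. The ratio $\lambda=(\tau_v-s)/(\tau_v+s)$ is at least $1-1/(2T)$, so $\lambda^T\ge1/2$. Let $z$ be the probability that $v\in R_T$ at quality $\tau_v+s$. By Lemma~\ref{lem:speed}, $v$ reads with probability at least $z/2$ at quality $\tau_v-s$. By~\eqref{eq:gap},
\begin{equation}\label{eq:pair}
\ell_v(x,\tau_v+s)+\ell_v(x,\tau_v-s)\ge cs\,(1-z+z/2)\ge cs/2.
\end{equation}
Integrating over $s$ gives $\int_I\ell_v(x,\theta)\,d\theta\ge cs_0^2/4$. For large $n$ there are at least $bn$ such consumers, and so $\bar\Loss\ge bn/T^2$.
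\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:variants}(a)]
Let $T<\infty$, and let $d_0\in(0,L)$ satisfy $\theta f(d_0)=c$. Consider the topics $x_\pm=v+d_0\pm s$, where
$$0<s\le T^{-1}\min\{d_0,\ L-d_0,\ f(L)/(4\kappa_2)\}.$$
When the topic moves from $x_-$ to $x_+$, every like probability is multiplied by at least $1-2\kappa_2s/f(L)\ge1-1/(2T)$. We have $p_v\ge c+\theta\kappa_1s$ at $x_-$, and $p_v\le c-\theta\kappa_1s$ at $x_+$. As in~\eqref{eq:pair}, Lemma~\ref{lem:speed} gives $\ell_v(x_-,\theta)+\ell_v(x_+,\theta)\ge\theta\kappa_1s/2$. The result follows by integrating over $s$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:blocks}]
Apply Lemma~\ref{lem:block} with $\delta=(C_1K)^{1/2}n^{-1/3}$. Then $|B|$ is of order $n^{2/3}$, and $\KL(Q\,\|\,P_\theta)\le K'$, where $K'=C_1(C_1K)^{3/2}$. Let $E$ be the event $Y\ge1/4$. From $\EE_QY\ge15/32$ and $Y\le1$ we obtain $Q(E)\ge1/4$. By data processing,
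$$K'\ge Q(E)\log\frac1{P_\theta(E)}-\log2,$$
so $P_\theta(E)\ge e^{-4K'}/16$. Markov's inequality gives $P_\theta(Y\le1/8)\ge1/2$. Hence the variance of $Y$ under $P_\theta$ is at least $P_\theta(E)P_\theta(Y\le1/8)/64\ge2^{-11}e^{-4K'}$. This variance is the average covariance in the statement.
\end{proof}

\section{Construction of Filters}\label{app:filters}

Acceptance is increasing in the set of likes. It therefore suffices to verify the bounds in Definition~\ref{def:filter} when all members have the same like probability $p$, and we may assume $p>0$. We write $\gamma=|p-a|$ and $\lambda=p/a$.

The first filter is a branching process that is critical at $p=a$ and is capped at $m$ individuals.

\begin{lemma}\label{lem:linear}
For all integers $m\ge1$ and $W\ge4m/a$, there is an $(m,a)$-filter with $mW$ members, exposure $m/(aW)$, submodular functions $\varphi_u$ and $k=1$.
\end{lemma}

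\begin{proof}
Take $m$ layers of $W$ members. Let $\varphi_u=\min\{Z,m\}/(aW)$, where $Z$ is the number of reposters in the preceding layer. Let $Z_i$ be the number of reposters in layer $i$, and put $X_i=\min\{Z_i,m\}$ and $X_0=m$. Given the earlier layers, $Z_i$ is binomial with parameters $W$ and $y=\lambda X_{i-1}/W$. The filter accepts if and only if $X_m>0$.

Suppose first that $p\le a$, so that $y\le1/4$. For $t\in(0,\infty]$, the number $s=1-e^{-t}$ satisfies $1/s\ge1/t+1/2$. Therefore
$$\EE\big[e^{-tX_i}\mid X_{i-1}\big]\ge(1-ys)^W\ge\exp\Big(-\frac{\lambda X_{i-1}}{1/s-1/4}\Big)\ge e^{-t'X_{i-1}},
\qquad \frac1{t'}=\frac1\lambda\Big(\frac1t+\frac14\Big),$$
where $e^{-\infty\cdot X}$ stands for $\one\{X=0\}$. Iterating $m$ times from $t=\infty$ gives $\PP(X_m=0)\ge e^{-t_*m}$, where
$$\frac1{t_*}=\frac14\sum_{i=1}^m\lambda^{-i}\ge\frac m4\,\lambda^{-m/2}.$$
Hence the filter accepts with probability at most $4\lambda^{m/2}\le4e^{-m\gamma/2}$.

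Now suppose that $p>a$, and put $t=\lambda-1\ge\gamma$. Since $\lambda(1-e^{-t})\ge t$, we have $\EE[e^{-tZ_i}\mid X_{i-1}]\le e^{-tX_{i-1}}$. The effect of the cap is bounded by
$$e^{-tX_i}-e^{-tZ_i}\le te^{-tm}(Z_i-X_i),$$
and the total expected overflow is
$$\sum_{i=1}^m\EE(Z_i-X_i)=\sum_{i=1}^m\big(\lambda\EE X_{i-1}-\EE X_i\big)\le m+tm^2.$$
It follows that
$$\PP(X_m=0)\le\EE e^{-tX_m}\le e^{-tm}\big(1+tm+t^2m^2\big)\le4e^{-m\gamma/2}.\qedhere$$
\end{proof}

In a follower graph, two reposts may reach the same consumer. We compensate for this with wider layers.

\begin{lemma}\label{lem:graph}
If $m\ge3$ and $am^2\ge1$, there is an $(m,a)$-filter with at most $m^3$ members, exposure $1$ and $k=1$, in which each $\varphi_u$ has the form $\one\{X\cap N_u\ne\emptyset\}$.
\end{lemma}

\begin{proof}
Take $m$ layers. The first and the last have $m$ members, and the others have $m^2$. Include each edge from one layer to the next independently with probability $\rho=1/(am^2)$. A \emph{path} is a choice of one member from each layer. It is \emph{open} if all its edges are present and all its members like the item. The filter accepts if and only if some path is open. The expected number of open paths is
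$$\mu=m^{2(m-1)}\rho^{m-1}p^m=a\lambda^m.$$
For $p\le a$, the probability of acceptance is thus at most $e^{-m\gamma}$.

Let $p\ge a+4/m$. Janson's inequality~\cite[Theorem 2.18]{jlr} states that no path is open with probability at most $\exp(-\mu^2/\Delta)$. Here $\Delta$ is the sum, over ordered pairs of intersecting paths including equal ones, of the probability that both are open. Group the pairs by the set of layers in which they agree, and split this set into maximal runs of consecutive layers. Then $\Delta/\mu^2$ is at most the sum, over all non-empty sets of layers, of the product of the weights of their runs. A run of $l$ layers that contains $i\in\{0,1,2\}$ of the two end layers has weight
$$m^{i-2l}\,p^{-l}\rho^{-(l-1)}=a^{-1}m^{i-2}\lambda^{-l}.$$
We have $\sum_{l\ge1}\lambda^{-l}=a/\gamma$ and $\lambda^{-m}\le a/(m\gamma)$. The total weights of the runs with $i=0,1,2$ are therefore at most $1/(m\gamma)$, $2/(m\gamma)$ and $1/(m\gamma)$. Hence
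$$\Delta/\mu^2\le e^{4/(m\gamma)}-1\le8/(m\gamma),$$
and the filter fails to accept with probability at most $e^{-m\gamma/8}$.

These bounds are averages over the graph. Let $\mathrm{err}(p)$ be the probability of the wrong outcome for a given graph. The sum
$$\sum_{i\ge4}e^{i/16}\big(\mathrm{err}(a+i/m)+\mathrm{err}(a-i/m)\big),$$
with arguments outside $[0,1]$ omitted, has expectation at most $32$. Fix a graph for which it is at most $32$. By monotonicity in $p$, we have $\mathrm{err}(p)\le32e^{-\lfloor m\gamma\rfloor/16}$ whenever $m\gamma\ge4$. For $m\gamma<4$ the required bound is trivial.
\end{proof}

Finally, the \emph{counting filter} consists of a single layer of $m^2$ members, with exposure $1$ and $k=\lceil am^2\rceil$. By Hoeffding's inequality, it errs with probability at most $e^{-2m^2\gamma^2}$. It is therefore an $(m,a)$-filter.

\section{Properties of the Hierarchy}

Consider a hierarchical interval community structure as in Section~\ref{sec:hierarchy}. Let $t_0$ be the sum over $j$ of the number of layers in the filter of level $j$. Fix an item $(x,\theta)$, and for $z\in\setR$ put
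$$\gamma(z)=\theta f(d(x,z))-c,\qquad e_j(z)=|\gamma(z)|\exp\big(-2^j|\gamma(z)|/32\big).$$

\begin{lemma}\label{lem:hier}
The network finishes in $2t_0$ rounds. For every consumer $v$,
\begin{equation}\label{eq:indiv}
\ell_v(x,\theta)\le C\sum_{j=j_0}^h8^{\,j-h}e_j(v)+C\pi_{j(v)}\,e_{j(v)}(v)
\end{equation}
whenever $T\ge2t_0$. Here $j(v)$ is the level of the filter that contains $v$, and the last term is absent if there is no such filter.
\end{lemma}

\begin{proof}
The network has cycles, since members of filters also receive items from their leaves. We first show that this feedback changes no decision.

Let $R^\circ$ be the final audience of the \emph{forward cascade}, which uses $\varphi_v$ in place of $F_v$ with the same thresholds and likes. Say that $\Gamma$ \emph{accepts} if $\chi_\Gamma(R^\circ\cap\Lambda)=1$. In the forward cascade, a filter is started exactly when it has level $j_0$ or its parent accepts. This event is independent of the thresholds and likes of its members.

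Let $R^*$ consist of $R^\circ$, all consumers in accepting leaves, and all members $u$ of accepting filters with $\xi_u\le\pi_{j(u)}$. Suppose that $\Gamma$ does not accept. Then none of its descendants accepts. The members of its filter lie in $\Gamma$, so they belong to $R^*$ only if they belong to $R^\circ$. It follows that every $\chi_\Gamma$ takes the same value on $R^*\cap\Lambda$ as on $R^\circ\cap\Lambda$. The same is true of $\varphi_u$ for every $u$ in a filter that does not accept. Hence $R^*$ is closed, and
$$R_\infty\subseteq R^*.$$

The true cascade contains the forward cascade in every round, and the forward cascade finishes in $t_0$ rounds. So $\chi_\Gamma(R_t\cap\Lambda)=\chi_\Gamma(R^\circ\cap\Lambda)$ for all $\Gamma$ and all $t\ge t_0$. By induction on $i$, no member of an $i$-th layer first reads after round $t_0+i$. No consumer outside the filters first reads after round $t_0+1$. This proves the first claim. It also shows that all consumers in an accepting leaf read the item.

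Let $\Gamma_j$ be the community of level $j$ that contains $v$. The like probabilities in $\Gamma_j$ differ from $p_v$ by at most $(K_0-1)2^{-j}$.

Suppose that $\gamma(v)>0$. Then all members of $\Gamma_j$ have $p_u\ge a_j+\gamma(v)+2^{-j}$. If $v$ misses the item, then the filter of some $\Gamma_j$ is started and does not accept. For a given $j$, this has probability at most
$$C_0e^{-m_j(\gamma(v)+2^{-j})/16}\le C_0\exp\big(-2^{(h-j)/4}/16\big)\,e^{-2^j\gamma(v)/16}\le C\,8^{\,j-h}e^{-2^j\gamma(v)/16}.$$
Summing over $j$ and multiplying by $\gamma(v)$ gives~\eqref{eq:indiv}.

Suppose that $\gamma(v)<0$. Then all members of $\Gamma_j$ have $p_u\le a_j-(|\gamma(v)|-2K_02^{-j})$. Since $m_j\ge2^j$,
$$\PP(\Gamma_j\text{ accepts})\le Ce^{-2^j|\gamma(v)|/16},$$
where the bound is trivial if $|\gamma(v)|\le2K_02^{-j}$. If $v\in R^*$, then either $\Gamma_h$ accepts, or the filter containing $v$ is started and $\xi_v\le\pi_{j(v)}$. The first case contributes at most $Ce_h(v)$ to the loss. The filter of $\Gamma_j$ is started with probability at most $Ce^{-2^j|\gamma(v)|/32}$. For $j>j_0$ this is the bound for $\Gamma_{j-1}$, and for the constant level $j_0$ it is trivial. By independence, the second case contributes at most $C\pi_{j(v)}e_{j(v)}(v)$.
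\end{proof}

\begin{lemma}\label{lem:sum}
For every set $\mathcal Z$ of at least $2^j$ equally spaced points of $\setR$,
\begin{equation}\label{eq:avg}
\frac1{|\mathcal Z|}\sum_{z\in\mathcal Z}e_j(z)\le C4^{-j}.
\end{equation}
Furthermore, if $T\ge2t_0$, then
\begin{equation}\label{eq:total}
\Loss(x,\theta)\le Cn4^{-h}+C\sum_{j=j_0}^h\pi_j\sigma_j2^{-j}.
\end{equation}
The constants do not depend on the item.
\end{lemma}

\begin{proof}
We claim that
\begin{equation}\label{eq:sup}
\sum_{\Gamma\text{ of level }j}\ \sup_{z\in\Gamma}e_j(z)\le C2^{-j}.
\end{equation}
If $\theta<c/2$, then $c/2\le|\gamma|\le1$, and the sum is at most $2^j\exp(-2^jc/64)\le C2^{-j}$. If $\theta\ge c/2$, then $\gamma$ is monotone on each half-circle from $x$, with slope at least $\kappa_1c/2$ in absolute value. For each integer $i\ge0$, the set where $i\le2^j|\gamma|<i+1$ therefore meets $O(1)$ communities of level $j$. On this set we have $e_j\le(i+1)e^{-i/32}2^{-j}$. Summing over $i$ proves~\eqref{eq:sup}.

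Each community of level $j$ contains at most $2|\mathcal Z|2^{-j}$ points of $\mathcal Z$, so~\eqref{eq:sup} gives~\eqref{eq:avg}. Now sum~\eqref{eq:indiv} over $v$. By~\eqref{eq:avg}, the first term contributes at most $Cn\sum_j8^{j-h}4^{-j}\le Cn4^{-h}$. Each community of level $j$ contains $\sigma_j$ members of filters of level $j$. By~\eqref{eq:sup}, the second term contributes at most $C\sum_j\pi_j\sigma_j2^{-j}$.
\end{proof}

\section{Proofs of the Upper Bounds}

From~\eqref{eq:par} we have $m_j\le2^h$ and $s_j\ge n2^{-h}/8$, as well as
\begin{equation}\label{eq:sizes}
\frac{s_j}{m_j^2}\ge\frac{n\,4^{h-j}}{32\cdot8^h},\qquad
\sum_jm_j\le C2^h,\qquad \sum_jm_j^22^{-j}\le C2^h,\qquad \sum_jm_j^32^{-j}\le C4^h.
\end{equation}
Below, $\eta>0$ is a sufficiently small constant. If a choice of $h$ gives $h<j_0$, then the asserted loss per consumer is bounded below by a constant, and the network $F_v\equiv0$ suffices. We therefore assume $h\ge j_0$.

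\begin{proof}[Proof of Theorem~\ref{thm:main}(b)]
Let $h$ be the largest integer with $2^h\le\eta\min\{T,n^{1/3}\}$, so that $4^{-h}\le C\epsilon$. Put $W_j=\lfloor s_j/m_j\rfloor$. For small $\eta$, the first bound in~\eqref{eq:sizes} gives $W_j\ge(8/c)4^{h-j}m_j$. Lemma~\ref{lem:linear} thus provides filters with
$$\sigma_j\le s_j,\qquad \pi_j\le4^{\,j-h},\qquad \pi_j\sigma_j=m_j^2/a_j.$$
The resulting network is submodular, and $2t_0\le C2^h\le T$. By~\eqref{eq:total} and~\eqref{eq:sizes},
$$\Loss(x,\theta)\le Cn4^{-h}+C2^h\le Cn\epsilon.$$
The quantity $e_j(v)$ depends on $x$ and $v$ only through $d(x,v)$. So~\eqref{eq:avg} also bounds its average over $x\in\As$. By~\eqref{eq:indiv}, the average of $\ell_v(x,\theta)$ over $\As$ is at most
$$C\sum_j8^{\,j-h}4^{-j}+C\max_j\pi_j4^{-j}\le C4^{-h}.\qedhere$$
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:variants}(b)]
Let $h$ be the largest integer with $2^h\le\eta\min\{T,n^{1/4}\}$. Since $m_j\ge2^{j_0}\ge2/c>2$, Lemma~\ref{lem:graph} applies at every level. For small $\eta$ we have $m_j^3\le8^h\le s_j$ and $2t_0\le T$. The resulting network is a follower graph. By~\eqref{eq:total} and~\eqref{eq:sizes}, its loss is at most $Cn4^{-h}+C4^h\le C(n/T^2+n^{1/2})$.
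\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:eq}]
No choice of $F_v$ gives consumer $v$ more than the ideal utility. By the second bound in Theorem~\ref{thm:main}(b), applied with $\theta=0$ and $\theta=1$, the payoff of $v$ is already within $C\epsilon$ of the ideal.

The Riemann sum $n^{-1}\sum_v(f(d(x,v))-c)^+$ equals $w+O(1/n)$, where $w>0$ does not depend on $x$. By the first bound in Theorem~\ref{thm:main}(b), the payoff of producer $y$ from topic $x$ is $w\,g(d(x,y))+O(\epsilon)$, uniformly in $x$. Since $g$ is largest at $0$, both claims about producers follow.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:bench}]
(a) Let $h$ be the largest integer with $2^h\le\eta n^{1/3}$, and use counting filters. They fit by~\eqref{eq:sizes}. Each has one layer, so $t_0=O(\log n)$. By~\eqref{eq:total}, the loss is $O(n4^{-h}+2^h)=O(n^{1/3})$.

(b) We may assume that $n$ is large. Fix $r\in(0,L/4)$ with $\theta_0f(3r)>c$, and a grid on $\setR$ with a constant number of points and spacing at most $r/12$.

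In the first round, show the item to $\lceil C\log n\rceil$ consumers within distance $r/12$ of each grid point. Let $\hat x$ be a grid point with the largest fraction of likes. The group of the grid point nearest to $x$ has like probabilities at least $\theta f(r/6)$. The group of a grid point further than $r/2$ from $x$ has like probabilities at most $\theta f(5r/12)$. The gap is at least $\theta_0\kappa_1r/4$. By Hoeffding's inequality, $d(\hat x,x)\le r/2$ with probability $1-O(1/n)$. This round loses $O(\log n)$.

In the second round, show the item to the remaining consumers in the two intervals $\hat x\pm[r,2r]$. If $d(\hat x,x)\le r/2$, they all have $p_v>c$, so there is no loss. For $z\in[\hat x-r/2,\hat x+r/2]$, let $M_\pm(z)$ be the averages of $f(d(z,v))$ over the two groups. Both functions are Lipschitz with values in $[f(L),1]$. The function $M_+$ increases, and $M_-$ decreases, at a rate of at least $\kappa_1$. Each group has order $n$ members. With probability $1-O(1/n)$, the two fractions of likes are therefore within $s=C\sqrt{\log n/n}$ of $\theta M_\pm(x)$.

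Choose any pair $(x',\theta')\in[\hat x-r/2,\hat x+r/2]\times[\theta_0,1]$ such that the two fractions are within $s$ of $\theta'M_\pm(x')$. On the events above, such a pair exists, and $\theta'M_\pm(x')=\theta M_\pm(x)+O(s)$. Since $\log(M_+/M_-)$ increases at a rate of at least $2\kappa_1$, we obtain $d(x',x)=O(s)$, and then $|\theta'-\theta|=O(s)$.

In the third round, show the item to all remaining $v$ with $\theta'f(d(x',v))>c$. A consumer who is classified incorrectly has $|p_v-c|=O(s)$, and there are $O(ns)$ such consumers. This round loses $O(ns^2)=O(\log n)$. The exceptional events add $O(1)$ to the expected loss.
\end{proof}

\end{document}
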